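# DOUBLY LOGARITHMIC NEWTON COMPLEXITY FOR SELF-SCALED CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from a well-centered strictly feasible pair, the primal-dual methods of Nesterov and Todd reduce the duality gap of a problem over a self-scaled cone by a factor $\epsilon$ by solving $O(\sqrt\nu\ln(1/\epsilon))$ Newton systems, where $\nu$ is the parameter of the barrier. We show that, from the same start, $O(\nu^6\ln^2(\nu\ln(1/\epsilon)))$ systems of the same kind suffice. This bound is global, does not depend on the dimension or the conditioning of the problem, and requires neither nondegeneracy nor strict complementarity. It counts only Newton systems, which are solved exactly. The remaining work of our method is exponential in the number of second-order factors of the cone. We also prove that every deterministic method needs $\Omega(\ln\ln(1/\epsilon))$ Newton systems, already for two second-order cones of sufficiently large dimension.

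**Key words.** Convex programming, self-scaled cone, second-order cone, Newton system, information-based complexity, superlinear convergence, centerpoint.

**AMS subject classifications.** 90C25, 90C60, 65Y20

## 1. Introduction.

The algorithms of Nesterov and Todd [NT97, NT98] for self-scaled cones use the linear constraints in only one way. They choose a scaling point and a right-hand side, and solve the corresponding *Newton system*. The affine-scaling, centering and short-step directions of [NT98] are all obtained in this manner. From a well-centered pair, $O(\sqrt\nu\ln(1/\epsilon))$ such systems reduce the duality gap by a factor $\epsilon$.

One of the reasons given in [NT98] for working with abstract self-scaled cones is that $\nu$ can be far smaller than the dimension. A problem with $m$ convex quadratic constraints has $\nu=O(m)$, however many variables it has. This raises the question of how many Newton systems are really needed, as a function of $\nu$ and $\epsilon$ alone. A linear rate looks like the natural answer, because faster rates are normally local and depend on regularity properties of the solution.

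We show that the dependence on $\epsilon$ is in fact exponentially smaller. For every self-scaled cone and every well-centered strictly feasible start,

$$O\big(\nu^6\ln^2(\nu\ln(1/\epsilon))\big)$$

Newton systems suffice (Theorem 5.2). Any other strictly feasible start is also allowed, and its distance from the central path enters only under the double logarithm. For a product of $m$ second-order cones the factor $\nu^6$ can be replaced by $m^5$, and by $m^3$ if we count only different scaling points, that is, matrix factorizations. Conversely, every deterministic method needs $\Omega(\ln\ln(1/\epsilon))$ systems for two second-order cones of sufficiently large dimension (Theorem 6.1).

The scope of these statements should be made clear. We count exact solutions of Newton systems and nothing else. Between them our method solves convex problems whose size is polynomial in $\nu$, and it computes centerpoints of sets whose size is exponential in $m$. We do not claim a running time polynomial in $\nu$. The new bound is smaller than the classical one only when $\ln(1/\epsilon)$ exceeds a polynomial in $\nu$. Finally, a cone without second-order factors has dimension $O(\nu^2)$, so that $O(\nu^2)$ systems reveal the entire problem. The substance of the theorem lies in the second-order factors, whose dimension is unrestricted.

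The closest earlier result is that of Ye [Ye92]. He combined bisection on a logarithmic scale with Newton's method to minimize a quadratic function over one ball in $O(\ln\ln(1/\epsilon))$ iterations. That argument concerns a single multiplier, and we know of no corresponding bound for several constraints.

Other results that improve on a linear rate depend on the instance or on the dimension. The superlinear convergence theorems in [LSZ98, NTu16] and the doubly logarithmic bound in [MST26] are local. The bounds in [VY96, ADL22] do not involve $\epsilon$, but concern linear programming and depend on the data. Algebraic methods need the data explicitly. Their cost is exponential in the dimension [Re92], or is a power of the dimension that grows with the number of quadratic constraints [Ba93, GP05]. The barriers of [LS19, SZ26] reduce the factor $\sqrt\nu$ when there are few equality constraints, and retain the factor $\ln(1/\epsilon)$.

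The paper is organized as follows. Section 2 describes the model. In Section 3 we pass to a saddle-point problem with $2m$ positive parameters.

In Section 4 we solve this problem when each parameter is confined to a short interval. The method used there converges quadratically except when its error passes one of $2m$ singular values, so degeneracy can delay it only $2m$ times. Counting slow phases in this way is an idea from the layered least-squares methods of [VY96, ADL22]. Enlarging a subspace with the results of linear solves is familiar from, for example, [KMM18].

In Section 5 we locate the right intervals by cutting through centerpoints of a geometric grid. Centerpoints of general measures were used for cutting-plane methods in [BO17], and a related halving argument for fixed points appears in [CLY24].

Section 6 contains the lower bound. It uses the resisting-oracle technique of Nemirovsky [Ne92].

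All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Problem Formulation and Notation.

Let $K\subset E$ be a self-scaled cone with a $\nu$-self-scaled barrier $F$, as defined in [NT98]. We consider the problems

$$\text{(P)}\quad \min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad\qquad \text{(D)}\quad \max\{\langle b,y\rangle: A^*y+s=c,\ s\in K^*\}.$$

We assume that strictly feasible points $x^0$ and $s^0$ are given. Then both problems have optimal solutions, with equal values [NN94]. If $L:=\ker A$, the feasible points are those with $x\in(x^0+L)\cap K$ and $s\in(s^0+L^\perp)\cap K^*$, and their duality gap is $\langle s,x\rangle$.

Let $R$ be the least number such that

$$R\,s^0/\langle s^0,x^0\rangle+F'(x^0)\in K^*. \tag{2.1}$$

In terms of the uniform proximity measure of [NT98, (4.10)], $R=\nu(1+\gamma_\infty(x^0,s^0))$. Thus $R\ge\nu$, with equality on the central path, and $R$ does not change when (P) and (D) are interchanged.

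DEFINITION 2.1. *The Newton system with scaling point $w\in\operatorname{int}K$ and right-hand side $r\in E^*$ is*

$$F''(w)p+q=r,\qquad p\in L,\quad q\in L^\perp. \tag{2.2}$$

*A method knows $K$, $F$, $x^0$, $s^0$ and $\epsilon$, and learns about $L$ only by asking for solutions $(p,q)$ of Newton systems. Each question, and the final output, may be any function of the preceding answers.*

The systems (5.1), (5.17) and (6.7) of [NT98] have the form (2.2). The solution is unique, and $p$ minimizes $\frac12\langle F''(w)p,p\rangle-\langle r,p\rangle$ over $L$.

We use the classification of self-scaled cones and barriers [FK94, HG02]. The cone $K$ is a product of irreducible symmetric cones. Up to an additive constant, $F$ is a combination of their log-determinant barriers with coefficients at least 1, so the ranks of the factors add up to at most $\nu$. The factors of rank 2 are second-order cones. A factor of rank $k\ne2$ has dimension at most $3k^2$.

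Let $m$ be the number of second-order factors, and let $K_0$ be the product of the others. Put $n:=\dim K_0+m$. Then

$$m\le\nu/2,\qquad m\le n\le3\nu^2. \tag{2.3}$$

We give $E$ the inner product defined by $F''(x^0)$ and identify $E^*$ with $E$. An automorphism of a second-order cone moves any interior point to its axis, where the Hessian of the barrier is a multiple of the identity. Hence there is an orthogonal decomposition

$$E=U\oplus V,\qquad V=V_1\oplus\dots\oplus V_m,\qquad \dim U=n,$$

such that, with $x=(u,v)$ and $u=(u_0,u_1,\dots,u_m)$,

$$K=\{x:\ u_0\in K_0,\ \ u_i\ge\|v_i\|\ \ (i=1,\dots,m)\},\qquad v^0=0,\qquad u^0_i\ge1\ \ (i=1,\dots,m). \tag{2.4}$$

On the feasible set, $\langle c,x\rangle$ differs from $\langle s^0,x\rangle$ by a constant. In Sections 2–5 we therefore take $c:=s^0/\langle s^0,x^0\rangle$, and denote the resulting optimal value of (P) by $f^*$.

For $h\in R^m$ with positive components, let $H(h)$ be the operator that fixes $u_0$ and multiplies $(u_i,v_i)$ by $h_i$.

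LEMMA 2.2. *We have $\langle c,x^0\rangle=1$, $\|c\|\le1$, and $\|x\|\le R\langle c,x\rangle$ for all $x\in K$. Moreover, each $H(h)$ equals $F''(w)$ for some $w\in\operatorname{int}K$.*

*Proof.* The unit ball around $x^0$ lies in $K$, and the unit ball around $-F'(x^0)$ lies in $K^*$ [NN94]. The first inclusion gives $\|c\|\le\langle c,x^0\rangle=1$. The second gives $\|x\|\le\langle-F'(x^0),x\rangle$ for $x\in K$, which is at most $R\langle c,x\rangle$ by (2.1). To obtain $w$, multiply the $i$th second-order block of $x^0$ by $h_i^{-1/2}$ and use logarithmic homogeneity. □

In particular $0\le f^*\le1$, and $x^0$ and all optimal points have norm at most $R$. We write $\mathcal N_h r$ for the solution $p$ of (2.2) with $F''(w)=H(h)$. The map $\mathcal N_h$ is linear.

## 3. A Saddle-Point Problem and Its Models.

Assume that $m\ge1$ and $0<\epsilon\le1/16$. Set

$$\eta:=\frac{\epsilon}{200mR},\qquad \delta:=\frac1{100\sqrt m},\qquad \Omega:=[\eta,1/\eta]^{2m}.$$

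Points of $\Omega$ are written $\tau=(t,\lambda)$ with $t,\lambda\in R^m$. Define

$$X:=\{x\in x^0+L:\ u_0\in K_0,\ \|u\|\le R\},$$

$$g_i(x,t):=\frac{\|v_i\|^2}{2t_i}+\frac{t_i}2-u_i,\qquad \Phi(x,t,\lambda):=\langle c,x\rangle+\sum_{i=1}^m\lambda_ig_i(x,t). \tag{3.1}$$

Note that $g_i(x,t)\ge\|v_i\|-u_i$, with equality when $t_i=\|v_i\|$. The function $\Phi$ is convex in $(x,t)$ and affine in $\lambda$. In its saddle points we minimize over $(x,t)$ and maximize over $\lambda$.

For $\tau^c=(t^c,\lambda^c)\in\Omega$, define the *box* and the weights

$$B:=\{\tau\in\Omega:\ |\tau_j-\tau^c_j|\le\delta\tau^c_j\text{ for all }j\},\qquad h^c_i:=\lambda_i^c/t_i^c.$$

Let $Z=Z_1\oplus\dots\oplus Z_m$, where $Z_i$ is a subspace of $V_i$. Let $P$ and $P^\perp$ be the orthogonal projectors of $V$ onto $Z$ and onto its complement. The *model* $\Phi_Z$ is obtained by freezing the weights $\lambda_i/t_i$ outside $Z$:

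$$\Phi_Z(x,t,\lambda):=\langle c,x\rangle+\sum_i\lambda_i\Big(\frac{\|Pv_i\|^2}{2t_i}+\frac{t_i}2-u_i\Big)+\frac12\sum_ih_i^c\|P^\perp v_i\|^2. \tag{3.2}$$

It has the same convexity properties as $\Phi$.

For $z=(x,t,\lambda)$ put $T(z):=(\nabla_x\Phi,\nabla_t\Phi,-\nabla_\lambda\Phi)$, and define $T_Z$ from $\Phi_Z$ in the same way. A point $\hat z\in X\times B$ is a saddle point of $\Phi_Z$ on $X\times B$ if and only if

$$\langle T_Z(\hat z),z-\hat z\rangle\ge0\quad\text{for all }z\in X\times B. \tag{3.3}$$

The same holds for $\Phi$ and $T$.

LEMMA 3.1. *The function $\Phi$ has saddle points on $X\times\Omega$ and on $X\times B$, and $\Phi_Z$ has a saddle point on $X\times B$. Every such point satisfies $\|v\|\le3\eta^{-2}$.*

*Proof.* All the weights $\lambda_i/t_i$ and $h_i^c$ lie in $[\eta^2,\eta^{-2}]$. At a saddle point, $x$ is a minimizer for the given $\tau$. Comparing it with $x^0\in X$, we get

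$$\tfrac12\eta^2\|v\|^2\le1+R+\|v\|+\sqrt mR/\eta\le\|v\|+\tfrac12\eta^{-2},$$

which implies the bound.

For existence, add the constraint $\|v\|\le4\eta^{-2}$ and apply the minimax theorem for compact convex sets. The same comparison shows that this constraint is inactive, so by convexity it can be dropped. □

LEMMA 3.2. *A saddle point of $\Phi_Z$ on $X\times B$ can be found from $n+\dim Z+1$ Newton systems, all with the operator $H(h^c)$.*

*Proof.* Let $Y:=U\oplus Z$ and $H:=H(h^c)$. Given $x\in X$, let $x'$ minimize

$$\langle c,x'\rangle+\tfrac12\sum_ih_i^c\|P^\perp v'_i\|^2$$

over $x+(L\cap Y^\perp)$. Then $x'\in X$, and $\Phi_Z(x',\tau)\le\Phi_Z(x,\tau)$ for every $\tau$.

Since $H$ leaves $Y$ invariant, the optimality condition reads

$$c+Hx'\in(L\cap Y^\perp)^\perp=L^\perp+Y.$$

Also $Hx^0\in Y$. Therefore $x'$ lies in the affine space $x^0+\mathcal N_{h^c}(Y+\operatorname{span}\{c\})$, which is determined by $\dim Y+1$ Newton systems. The restriction of $\Phi_Z$ and $X$ to this space is completely known. By the inequality above, a saddle point of the restricted problem is a saddle point on $X\times B$. □

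## 4. Superlinear Convergence in a Box.

Throughout this section $\tau^c$ and $B$ are fixed. We alternate between solving a model and forming a better subspace.

ALGORITHM 4.1. *(Local method) Given $\tau^c$, set $Z:=\{0\}$;*

*Repeat*

*begin*

- *compute a saddle point $\hat z=(\hat x,\hat t,\hat\lambda)$ of $\Phi_Z$ on $X\times B$;*
- *if $\|P^\perp\hat v\|\le\eta^{11}$, return $\hat z$ and $Z$;*
- *set $\hat h_i:=\hat\lambda_i/\hat t_i$ and compute $W:=\mathcal N_{\hat h}\big(U+\operatorname{span}\{c,\hat v_1,\dots,\hat v_m\}\big)$;*
- *replace each $Z_i$ by the span of $\hat v_i$ and the $V_i$-components of the vectors in $W$;*

*end.*

Here each $\hat v_i$ is regarded as an element of $E$. Since $\dim Z_i\le n+m+2$, an iteration uses $O(mn)$ Newton systems and two scaling points.

For the analysis we use scaled variables. Vectors of $R^m$ act on $V$ by blockwise multiplication. Let $D$ be multiplication by $(h^c)^{1/2}$, and put

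$$\alpha_i:=t_i/t_i^c,\qquad\beta_i:=\lambda_i/\lambda_i^c,\qquad\theta:=(\alpha,\beta),\qquad\xi:=Dv,\qquad\psi:=\xi/\alpha.$$

In the box, all components of $\theta$ lie in $[1-\delta,1+\delta]$.

Fix one saddle point $z^*$ of $\Phi$ on $X\times B$. We measure the quality of a subspace $Z$ by

$$d:=\|P^\perp\psi^*\|.$$

LEMMA 4.1. *Every saddle point $\hat z$ of $\Phi_Z$ on $X\times B$ satisfies*

$$\|\hat\psi-\psi^*\|\le4\sqrt\delta\,d,\qquad\|P^\perp\hat\psi\|\le2d. \tag{4.1}$$

*Proof.* We work in the variables $(u,\xi,\alpha,\beta)$. In these variables $\Phi$ is the sum of $\sum_i\beta_i\|\xi_i\|^2/(2\alpha_i)$ and a function that is affine in $(u,\xi,\alpha)$ for fixed $\beta$ and affine in $\beta$ for fixed $(u,\xi,\alpha)$. The second function contributes nothing to $\langle T(z)-T(z'),z-z'\rangle$.

The $i$th term of the first function contributes

$$\big(\beta_i\psi_i,\ -\tfrac12\beta_i\|\psi_i\|^2,\ -\tfrac12\alpha_i\|\psi_i\|^2\big)$$

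to the components $(\xi_i,\alpha_i,\beta_i)$ of $T$. Expanding, we find that it contributes $\frac12(\alpha_i\beta_i'+\alpha_i'\beta_i)\|\psi_i-\psi_i'\|^2$ to $\langle T(z)-T(z'),z-z'\rangle$. The model has the same terms with $P\xi$ in place of $\xi$, and the additional term $\frac12\|P^\perp\xi\|^2$.

Put $e_1:=\|P(\hat\psi-\psi^*)\|$ and $e_2:=\|P^\perp(\hat\xi-\xi^*)\|$. From (3.3) and its counterpart for $z^*$,

$$\begin{aligned}(1-\delta)^2e_1^2+e_2^2&\le\langle T_Z(\hat z)-T_Z(z^*),\hat z-z^*\rangle\\&\le\langle T(z^*)-T_Z(z^*),\hat z-z^*\rangle\\&=\langle(\beta^*-\alpha^*)P^\perp\psi^*,\hat\xi-\xi^*\rangle-\tfrac12\sum_i\|P^\perp\psi_i^*\|^2\big[\beta_i^*(\hat\alpha_i-\alpha_i^*)+\alpha_i^*(\hat\beta_i-\beta_i^*)\big]\\&\le2\delta de_2+2\delta(1+\delta)d^2.\end{aligned}$$

Hence $(1-\delta)^2e_1^2+\frac12e_2^2\le3\delta d^2$. Furthermore,

$$\|P^\perp(\hat\psi-\psi^*)\|\le\frac{e_2+2\delta d}{1-\delta}.$$

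Since $\delta\le1/100$, we get $e_1\le2\sqrt\delta\,d$ and $\|P^\perp(\hat\psi-\psi^*)\|\le3\sqrt\delta\,d$. This proves the first inequality, and the second follows from it. □

The lemma says nothing about $\hat\theta-\theta^*$, which need not become small in a degenerate problem. We shall see that the components of this difference that stay large do no harm.

Let $L_1$ be the image under $D$ of the projection of $L$ onto $V$, and let $L_0:=D(L\cap V)\subset L_1$. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projectors of $V$ onto $L_0$ and onto the complement of $L_1$, respectively. Their ranges are orthogonal. For arbitrary $\theta=(\alpha,\beta)\in R^{2m}$ and $\psi\in V$, define

$$J(\theta)\psi:=\Pi_1(\alpha\psi)+\Pi_0(\beta\psi).$$

This expression is bilinear, and

$$\|J(\theta)\psi\|\le\|\theta\|\,\|\psi\|,\qquad\|J(\hat\theta)-\Pi_0-\Pi_1\|\le2\delta. \tag{4.2}$$

Let $\kappa_1\ge\dots\ge\kappa_{2m}\ge0$ be the singular values of the linear map $\theta\mapsto J(\theta)\psi^*$. They do not depend on $Z$. Put $\kappa_0:=\infty$ and $\kappa_{2m+1}:=0$.

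LEMMA 4.2. *Let $d_+$ be the value of $d$ after one update of $Z$ in Algorithm 4.1. For every $j\in\{0,\dots,2m\}$ with $\kappa_j>0$,*

$$d_+\le\frac14\Big(\kappa_{j+1}+\frac{d^2}{\kappa_j}\Big). \tag{4.3}$$

*Proof.* Let $c'$ be $D^{-1}$ applied to the $V$-component of $c$. Since $v^0=0$, both $\alpha^*\psi^*$ and $\hat\alpha\hat\psi$ lie in $L_1$. The set $X$ is invariant under translations by $L\cap V$. Stationarity along these translations shows that the vectors

$$c'+\beta^*\psi^*\qquad\text{and}\qquad c'+\hat\beta P\hat\psi+\hat\alpha P^\perp\hat\psi$$

are orthogonal to $L_0$. Thus

$$J(\theta^*)\psi^*=-\Pi_0c',\qquad J(\hat\theta)\hat\psi=-\Pi_0c'+\Pi_0\big((\hat\beta-\hat\alpha)P^\perp\hat\psi\big). \tag{4.4}$$

Put $\Delta:=\hat\theta-\theta^*$. By (4.4), (4.1) and (4.2),

$$\begin{aligned}\|J(\Delta)\psi^*\|&=\big\|J(\hat\theta)(\psi^*-\hat\psi)+\Pi_0\big((\hat\beta-\hat\alpha)P^\perp\hat\psi\big)\big\|\\&\le4(1+2\delta)\sqrt\delta\,d+4\delta d\ \le\ 5\sqrt\delta\,d.\end{aligned}$$

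Write $\Delta=\Delta_++\Delta_-$, where $\Delta_+$ is the projection of $\Delta$ onto the span of the first $j$ right singular vectors. Since $\|\Delta\|\le2\delta\sqrt{2m}$,

$$\|\Delta_+\|\le5\sqrt\delta\,d/\kappa_j,\qquad\|J(\Delta_-)\psi^*\|\le2\delta\sqrt{2m}\,\kappa_{j+1}.$$

Consider the residual

$$\varrho:=J(\hat\theta)\psi^*-J(\Delta_+)\hat\psi+\Pi_0c'=J(\Delta_-)\psi^*+J(\Delta_+)(\psi^*-\hat\psi).$$

Its norm is at most $2\delta\sqrt{2m}\,\kappa_{j+1}+20\delta d^2/\kappa_j$. By (4.2), $J(\hat\theta)$ is invertible on the range of $\Pi_0+\Pi_1$, and this range contains $\varrho$. So there is a vector $\chi$ with $J(\hat\theta)\chi=\varrho$ and

$$\|\chi\|\le\frac{\|\varrho\|}{1-2\delta}\le\frac14\Big(\kappa_{j+1}+\frac{d^2}{\kappa_j}\Big).$$

It remains to show that $\psi:=\psi^*-\chi$ belongs to the new subspace.

Let $\Delta_+=(\alpha_+,\beta_+)$. The equation $J(\hat\theta)\psi-J(\Delta_+)\hat\psi+\Pi_0c'=0$ says that

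$$\hat\alpha\psi-\alpha_+\hat\psi\in L_1,\qquad c'+\hat\beta\psi-\beta_+\hat\psi\perp L_0.$$

By the first relation, $\hat\alpha\psi-\alpha_+\hat\psi=Dp_V$, where $p_V$ is the $V$-component of some $p\in L$. Substitute this in the second relation and use $\hat h=h^c\hat\beta/\hat\alpha$. We find that

$$H(\hat h)p+c+\sum_ia_i\hat v_i\ \in\ (L\cap V)^\perp=L^\perp+U$$

for certain scalars $a_i$. This means that $p\in W$. Hence each block of $\psi=(Dp_V+\alpha_+\hat\psi)/\hat\alpha$ lies in the new $Z_i$. □

THEOREM 4.3. *Algorithm 4.1 stops after $O(m\ln\ln(1/\eta))$ iterations.*

*Proof.* By (4.1), $\|P^\perp\hat v\|\le3d/\eta$, so the algorithm stops once $d\le\eta^{13}$. By (4.2) and Lemma 3.1, $\kappa_1\le\|\psi^*\|\le\eta^{-4}$.

Say that an iteration is in *phase* $j$ if $\kappa_{j+1}<d\le\kappa_j$. In that case (4.3) gives $d_+\le d/2$, so the phase number never decreases. Phase 0 lasts for at most one iteration.

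Suppose that $j\ge1$ and that the next iteration is again in phase $j$. Then $\kappa_{j+1}<d_+$, and (4.3) gives

$$\frac{d_+}{3\kappa_j}\le\Big(\frac d{3\kappa_j}\Big)^2.$$

After $k$ such steps, $d\le\eta^{-4}3^{1-2^k}$. This is at most $\eta^{13}$ when $2^k\ge18\ln(1/\eta)$. Since there are $2m+1$ phases, the theorem follows. □

## 5. The Global Method.

We now show that the output of the local method either solves (P) or yields a cut that passes at a definite relative distance from $\tau^c$.

Let $\hat z=(\hat x,\hat\tau)$ and $Z$ be returned by Algorithm 4.1. Let $G\in R^{2m}$ be the $\tau$-component of $T_Z(\hat z)$, with $G_j$ replaced by zero whenever $\hat\tau_j\in\{\eta,1/\eta\}$. Define

$$S:=\sum_j|G_j|\tau_j^c,\qquad\sigma:=\max\Big\{0,\ \max_{1\le i\le m}(\|\hat v_i\|-\hat u_i)\Big\},\qquad\tilde x:=\frac{\hat x+\sigma x^0}{1+\sigma}. \tag{5.1}$$

By (2.4), $\tilde x$ is feasible for (P).

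LEMMA 5.1.

*a) If $S\le\eta^4$, then $\langle c,\tilde x\rangle\le f^*+\epsilon/2$.*

*b) If $S>\eta^4$, then every saddle point $(x^\dagger,\tau^\dagger)$ of $\Phi$ on $X\times\Omega$ satisfies*

$$\langle G,\tau^\dagger-\tau^c\rangle\le-\delta S/2. \tag{5.2}$$

*Proof.* We have

$$\Phi-\Phi_Z=\tfrac12\sum_i(\lambda_i/t_i-h_i^c)\|P^\perp v_i\|^2.$$

The stopping rule therefore gives $\|T(\hat z)-T_Z(\hat z)\|\le2\eta^9$.

Let $z=(x,t,\lambda)\in X\times\Omega$ satisfy $\|v\|\le3\eta^{-2}$. Then $\|z-\hat z\|\le7\eta^{-2}$. By (3.3), the $x$-component of $T_Z(\hat z)$ makes a nonnegative contribution to $\langle T_Z(\hat z),z-\hat z\rangle$. So do the components that were replaced by zero: by (3.3) they are nonnegative where $\hat\tau_j=\eta$ and nonpositive where $\hat\tau_j=1/\eta$. Since $\Phi$ is convex in $(x,t)$ and affine in $\lambda$, it follows that

$$\Phi(x,t,\hat\lambda)-\Phi(\hat x,\hat t,\lambda)\ \ge\ \langle T(\hat z),z-\hat z\rangle\ \ge\ \langle G,\tau-\hat\tau\rangle-\eta^6. \tag{5.3}$$

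For part (a), take $x:=(1-\eta)x_{\rm opt}+\eta x^0$, where $x_{\rm opt}$ solves (P), and take $t_i:=\max\{\eta,\|v_i\|\}$. Then

$$g_i(x,t)\le\|v_i\|+\eta-u_i\le0,$$

so $\Phi(x,t,\hat\lambda)\le f^*+\eta$. Also $|\langle G,\tau-\hat\tau\rangle|\le S/\eta^2\le\eta^2$. Thus (5.3) gives

$$\Phi(\hat x,\hat t,\lambda)\le f^*+2\eta\quad\text{for every }\lambda\in[\eta,1/\eta]^m.$$

Set all $\lambda_i$ equal to $\eta$, except that, if $\sigma>0$, we put $\lambda_i=1/\eta$ for one index attaining $\sigma$. Because $g_i(\hat x,\hat t)\ge\|\hat v_i\|-\hat u_i\ge-R$, we obtain

$$\langle c,\hat x\rangle+\sigma\ \le\ \langle c,\hat x\rangle+\sigma/\eta\ \le\ f^*+(2+mR)\eta\ \le\ f^*+\epsilon/2.$$

The left-hand side equals $(1+\sigma)\langle c,\tilde x\rangle$, and $\langle c,\tilde x\rangle\ge0$. This proves (a).

For part (b), take $z=(x^\dagger,\tau^\dagger)$, which is allowed by Lemma 3.1. The left-hand side of (5.3) is then nonpositive, so $\langle G,\tau^\dagger-\hat\tau\rangle\le\eta^6$. By (3.3), $\hat\tau_j=(1-\delta)\tau_j^c$ if $G_j>0$, and $\hat\tau_j=(1+\delta)\tau_j^c$ if $G_j<0$. Hence $\langle G,\hat\tau-\tau^c\rangle=-\delta S$. Since $\eta^6\le\delta S/2$, we get (5.2). □

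A cutting-plane method that measures progress by volume would need on the order of $\ln(1/\eta)$ cuts. We measure it instead by counting the points of a geometric grid. Let $\Gamma_0$ consist of the points of $\Omega$ whose coordinates all have the form $\eta(1+\delta/4)^k$ with integer $k$.

We use Rado's theorem [Ra46]. Every finite nonempty set $\Gamma\subset R^{2m}$ has a *centerpoint*: a point such that each closed half-space containing it contains at least $|\Gamma|/(2m+1)$ points of $\Gamma$. A centerpoint necessarily lies in the convex hull of $\Gamma$.

Below, $|G|$ denotes the vector of absolute values of the components of $G$.

ALGORITHM 5.1. *(Global method) Set $\Gamma:=\Gamma_0$;*

*Repeat*

*begin*

- *choose a centerpoint $\tau^c$ of $\Gamma$ and run Algorithm 4.1;*
- *compute $G$, $S$ and $\tilde x$ as in (5.1);*
- *if $S\le\eta^4$, return $\tilde x$;*
- *delete from $\Gamma$ every point $\omega$ with $\langle G-\frac\delta4|G|,\ \omega-\tau^c\rangle\ge0$;*

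*end.*

THEOREM 5.2. *Let $K$ be a self-scaled cone with a $\nu$-self-scaled barrier, let strictly feasible points $x^0$ and $s^0$ be given, and let $0<\epsilon\le1/16$. With $m$, $n$ and $R$ as in Section 2, put*

$$\Lambda:=\ln\big(\nu\ln(R/\epsilon)\big).$$

*There is a deterministic method, in the sense of Definition 2.1, that finds feasible $x$ and $s$ with $\langle s,x\rangle\le\epsilon\langle s^0,x^0\rangle$ after*

$$O\big(n+nm^4\Lambda^2\big)=O\big(\nu^6\Lambda^2\big)$$

*Newton systems. These systems involve $O(1+m^3\Lambda^2)$ different scaling points.*

*Proof.* If $m=0$, then $n$ systems with $w=x^0$ determine the orthogonal projector onto $L$, and hence both problems. So let $m\ge1$, and run Algorithm 5.1.

Fix a saddle point $(x^\dagger,\tau^\dagger)$ of $\Phi$ on $X\times\Omega$. Choose $\omega^\dagger\in\Gamma_0$ with $\omega^\dagger\le\tau^\dagger\le(1+\delta/4)\omega^\dagger$. In an iteration that does not stop, (5.2) gives

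$$\big\langle G-\tfrac\delta4|G|,\omega^\dagger\big\rangle\le\langle G,\tau^\dagger\rangle\le\langle G,\tau^c\rangle-\tfrac{\delta S}2=\big\langle G-\tfrac\delta4|G|,\tau^c\big\rangle-\tfrac{\delta S}4.$$

Therefore $\omega^\dagger$ is never deleted.

On the other hand, the deleted points are those in a closed half-space containing $\tau^c$. Each such iteration thus removes at least a fraction $1/(2m+1)$ of $\Gamma$. Since

$$|\Gamma_0|\le\Big(1+\frac{2\ln(1/\eta)}{\ln(1+\delta/4)}\Big)^{2m},$$

the algorithm stops within $1+(2m+1)\ln|\Gamma_0|=O(m^2\Lambda)$ iterations.

By Theorem 4.3, each of these requires $O(m\Lambda)$ iterations of the local method. Each of those uses $O(mn)$ Newton systems and two scaling points. By Lemma 5.1(a), the output is feasible, and its error in the original objective is at most $\frac\epsilon2\langle s^0,x^0\rangle$.

Problem (D) is equivalent to minimizing $\langle s,x^0\rangle$ over $(s^0+L^\perp)\cap K^*$. This problem has the same form as (P), with the conjugate barrier $F_*$ and the same $\nu$, $m$, $n$ and $R$. Its Newton systems are again of the form (2.2), because $F_*''(-F'(w))=[F''(w)]^{-1}$. We apply the same method to it. The duality gap of the two outputs is the sum of their errors, and the second form of the bound follows from (2.3). □

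REMARK 5.1. The restricted models in Lemma 3.2 have $O(mn)$ variables, and the centerpoint computations take place in $R^{2m}$. Thus, once the coordinates of Section 2 are fixed, the dimension of $E$ enters the work outside the Newton systems only through inner products and linear combinations. The set $\Gamma_0$, however, has $(m\ln(1/\eta))^{O(m)}$ elements.

## 6. A Lower Bound.

The dependence on $\epsilon$ in Theorem 5.2 cannot be removed.

THEOREM 6.1. *There is an absolute constant $C$ with the following property. Let $k\ge1$ and $N\ge4k+3$. Let $K$ be the product of two second-order cones in $R\times R^N$, with the standard barrier, so that $\nu=4$. For every deterministic method using at most $k$ Newton systems, there is a problem over $K$ with $R\le12$ on which the method does not return a feasible pair with*

$$\langle s,x\rangle\le\exp(-C4^k)\,\langle s^0,x^0\rangle.$$

*Proof.* Below, $C$ denotes absolute constants that may vary from one occurrence to the next.

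*The problems.* Put $\ell:=2k+2$ and $\zeta_l:=1+l/\ell$ for $l=0,\dots,\ell$. For a positive probability vector $\rho=(\rho_0,\dots,\rho_\ell)$, define the concave function

$$\varphi_\rho(\lambda):=\sum_l\rho_l\frac\lambda{\zeta_l+\lambda}-\lambda\Delta^2,\qquad\lambda\ge0.$$

On $[1,2]$ we have $|\varphi_\rho''|\le1/4$. The number $\Delta>0$ is chosen so that, for the uniform vector $\rho^0$, the maximizer is $\lambda_0^*=3/2$. This gives $2/5\le\Delta\le1/2$.

Fix a unit vector $a\in R^N$. For an $N\times N$ matrix $M$, consider the problem

$$\min\{u_1+u_2:\ u_1=\Delta,\ \ v_2=Mv_1-a,\ \ (u_1,v_1;u_2,v_2)\in K\}. \tag{6.1}$$

For every $M$, the points $x^0=(\Delta,0;2,-a)$ and $s^0=(1,0;1,0)$ are strictly feasible, and $R=2+4/\Delta\le12$.

Let $\mathcal F$ be the space of real functions on the nodes $\zeta_l$, with the two inner products

$$(f,g)_1:=\sum_l\rho_l\zeta_lf(\zeta_l)g(\zeta_l),\qquad(f,g)_2:=\sum_l\rho_lf(\zeta_l)g(\zeta_l).$$

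Let $I_1,I_2:\mathcal F\to R^N$ be isometries for these products, with $I_21=a$. Define $M$ by $MI_1f=I_2(\zeta f)$, and let it vanish on $(I_1\mathcal F)^\perp$. Then $M^TI_2g=I_1g$, and $M^T$ vanishes on $(I_2\mathcal F)^\perp$. For $\lambda>0$,

$$\min_v\big\{\|Mv-a\|^2+\lambda\|v\|^2\big\}=\sum_l\rho_l\frac\lambda{\zeta_l+\lambda}.$$

By Lagrangian duality, the optimal value of (6.1) is therefore

$$\Delta+\big(\max_{\lambda\ge0}\varphi_\rho(\lambda)\big)^{1/2}. \tag{6.2}$$

We shall specify $\rho$, $I_1$ and $I_2$ gradually.

*Answering a question.* Let $\bar w_i$ and $\bar r_i$ be the $R^N$-parts of $w$ and $r$ in block $i$. For $p=(u_1,v_1;u_2,v_2)$, the corresponding part of $F''(w)p$ is $h_iv_i$ plus a multiple of $\bar w_i$, where $h_i>0$ depends only on $w$. Put $\lambda:=h_1/h_2$. The solution of (2.2) has the form $p=(0,v;u_2,Mv)$ with

$$v=(M^TM+\lambda I)^{-1}(r_1+M^Tr_2),\qquad r_i\in\operatorname{span}\{\bar w_i,\bar r_i\}. \tag{6.3}$$

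Suppose we know $v$ and $Mv$ for all such $r_1,r_2$. Then we know a subspace of $L$ containing $p$. Minimizing $\frac12\langle F''(w)p,p\rangle-\langle r,p\rangle$ over it determines $p$, and hence $q$.

Let $\lambda_j$ be the value of $\lambda$ in the $j$th question, and define

$$D_j(\zeta):=\prod_{i\le j}\frac{\zeta+\lambda_i}{1+\lambda_i},\qquad\mathcal F_j:=\{Q/D_j:\ Q\text{ a polynomial},\ \deg Q\le j\}.$$

These subspaces of $\mathcal F$ increase with $j$. After $j$ answers we maintain a vector $\rho^j$, isometries $I_1,I_2$ on $\mathcal F_j$ for the products defined by $\rho^j$, and subspaces $O_i\perp I_i\mathcal F_j$ of dimension at most $2j$. Initially $\mathcal F_0$ consists of the constants, $I_21=a$, and $O_i=\{0\}$. All later extensions of $I_i$ will have range orthogonal to $O_i$. There is room for this because $N\ge\ell+1+2k$.

On receiving the $j$th question, we first add to $O_i$ the components of $\bar w_i$ and $\bar r_i$ orthogonal to $I_i\mathcal F_{j-1}$. Next we choose a vector $\rho^j$ that defines the same two products on $\mathcal F_{j-1}$ as $\rho^{j-1}$. Finally we extend $I_1$ and $I_2$ to $\mathcal F_j$.

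In (6.3) we now have $r_i=I_if_i+o_i$ with $f_i\in\mathcal F_{j-1}$ and $o_i\in O_i$. For every completion of the construction,

$$v=\frac{o_1}{\lambda_j}+I_1\Big(\frac{f_1+f_2}{\zeta+\lambda_j}\Big),\qquad Mv=I_2\Big(\frac{\zeta(f_1+f_2)}{\zeta+\lambda_j}\Big).$$

Both functions in parentheses lie in $\mathcal F_j$. So the answer is determined, and it remains correct afterwards.

*Choosing the vectors $\rho^j$.* For a polynomial $Q$ of degree at most $\ell$, put

$$\pi_l(Q):=Q(\zeta_l)\Big/\prod_{l'\ne l}(\zeta_l-\zeta_{l'}).$$

Then $|\pi_l(Q)|\le(2e)^\ell|Q(\zeta_l)|$. The sum $\sum_l\pi_l(Q)f(\zeta_l)$ is the divided difference of $Qf$ of order $\ell$, and so it vanishes if $Qf$ is a polynomial of degree less than $\ell$. Dividing $Q$ by $\zeta+\lambda$ with remainder, and recalling that $\ell$ is even, we obtain

$$\varphi_{\rho+\mu\pi(Q)}(\lambda)=\varphi_\rho(\lambda)+\mu\,\frac{\lambda\,Q(-\lambda)}{\prod_l(\zeta_l+\lambda)}. \tag{6.4}$$

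Let $0<\vartheta\le1/4$ be a number to be fixed below, and set $\varepsilon_j:=\vartheta^{3^{j-1}}$. Then

$$\varepsilon_j=\vartheta\prod_{i<j}\varepsilon_i^2,\qquad\sum_{i>j}\varepsilon_i\le\varepsilon_j/2.$$

At step $j$, choose $\lambda_j^*\in\{\lambda^*_{j-1}\pm\varepsilon_j\}$ with $|\lambda_j^*-\lambda_j|\ge\varepsilon_j$. All these points lie in $[1,2]$, and $|\lambda_j^*-\lambda_i|\ge\varepsilon_i/2$ for $i\le j$. Since $1+\lambda_i\le3+|\lambda_j^*-\lambda_i|$, it follows that

$$\frac{|\lambda_i-\lambda_j^*|}{1+\lambda_i}\ge\frac{\varepsilon_i}7\qquad(i\le j). \tag{6.5}$$

Take $Q:=D_{j-1}^2\cdot(\zeta+\lambda_j^*)$ and $\rho^j:=\rho^{j-1}+\mu\pi(Q)$. By the remark on divided differences, this preserves both products on $\mathcal F_{j-1}$, and in particular the total mass. Choose $\mu$ so that $\varphi'_{\rho^j}(\lambda_j^*)=0$. As $|\varphi'_{\rho^{j-1}}(\lambda_j^*)|\le\varepsilon_j/4$, relations (6.4) and (6.5) give

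$$|\mu|\le C^k\varepsilon_j\Big/\prod_{i<j}\varepsilon_i^2=C^k\vartheta.$$

So each component of $\rho$ changes by at most $C^k\vartheta$.

If the method asks fewer than $k$ questions, we add arbitrary ones. After the last answer, set

$$\rho':=\rho^k+\vartheta\,\pi(D_k^2).$$

This vector defines the same products on $\mathcal F_k$ as $\rho^k$, because $2k+1<\ell$. Its components differ from those of $\rho^k$ by at most $C^k\vartheta$.

Now fix $\vartheta:=C_1^{-k}$, with an absolute constant $C_1$ so large that all $k+1$ changes together are smaller than $1/(\ell+1)$. Then all our vectors are positive, and $\lambda_j^*$ maximizes $\varphi_{\rho^j}$.

*Conclusion.* By (6.4) and (6.5),

$$\max\varphi_{\rho'}\ \ge\ \varphi_{\rho'}(\lambda_k^*)\ \ge\ \max\varphi_{\rho^k}+C^{-k}\vartheta^{3^k}.$$

Complete $I_1$ and $I_2$ to $\mathcal F$ twice, once for $\rho^k$ and once for $\rho'$. This gives two problems (6.1) on which the method receives the same answers and returns the same point $x$.

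Both maxima above are at most 1. By (6.2), the optimal values of the two problems therefore differ by at least $\frac12C^{-k}\vartheta^{3^k}\ge\exp(-C4^k)$. The two problems have the same objective function. Hence, in at least one of them, $x$ is infeasible or its error is at least this difference. Since $\langle s^0,x^0\rangle\le3$, the theorem follows after increasing $C$. □

Thus, for fixed $\nu\ge4$, bounded proximity of the start and unrestricted dimension, the worst-case number of Newton systems needed by a deterministic method lies between constant multiples of $\ln\ln(1/\epsilon)$ and $(\ln\ln(1/\epsilon))^2$. We do not know the exact power. We also do not know whether the bound of Theorem 5.2 can be attained with auxiliary work polynomial in $\nu$.
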